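# The Capacity of a Concentrated Margin Distribution in Finite Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Optimal margin Distribution Machine (ODM) of Zhang and Zhou charges no loss to an example whose margin lies in the band $[1-D,1+D]$. We determine how far this band reduces the capacity of linear classifiers in $\mathbb R^d$ with unrestricted norm. Let $N(d,D)$ be the largest number of labelings of one set of instances that can be fitted with all margins in the band. It is classical that $N(d,0)=2^d$, and packing gives $N(d,D)\le(2/(1-D))^d$. We prove that

$$\log_2N(d,D)=d+\Theta\Big(d\ln\frac1{1-D^2}\Big),\qquad 0<D<1,$$

where the upper bound holds for all $d$ and the lower bound for $d\ge4/D^2$. A narrow band therefore adds capacity of second order in its width, however many instances there are. We also find the sharp second-order constant, $2/\pi$, for storing random labels in a narrow band in high dimension. Finally, we count the labelings when only the margin variance is constrained.

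## 1. Introduction

The support vector machine asks every training margin to be large, and it does not matter to it how large. Zhang and Zhou (2016), drawing on the margin theory of boosting (Gao and Zhou, 2013), argued that the margins should also be concentrated. Their machine, ODM, first penalizes the deviation of each margin from 1. It then exempts deviations of at most $D$, so that the solution is sparse.

The oldest way to measure such a restriction is to count the labelings that satisfy it. Without the restriction, the count grows without bound with the number $m$ of instances once $d\ge2$. For instances in general position, half of all labelings can be fitted at $m=2d$ (Cover, 1965). With all margins equal to 1, the count is at most $2^d$ for every $m$ (Odlyzko, 1988). For a band of half-width $D$, the best bound that we know is the packing bound, which allows $d+O(Dd)$ bits when $D$ is small.

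In this paper we show that the first-order term of the packing bound is never present, and that a second-order term cannot be avoided. All results concern linear classifiers in $\mathbb R^d$ with no norm constraint, and the most favorable choice of instances.

- **Labelings in the band (Theorem 1).** For $D\le1/2$ there are at most $2^{d+O(D^2d)}$ of them. When $d\ge4/D^2$, there can be $2^{d+\Omega(D^2d)}$. Replacing $D^2$ by $\ln\frac1{1-D^2}$ covers every $D<1$.
- **Random labels (Theorem 2).** For small $D$ and $d\ge d_0(D)$, the largest $m$ at which half of all labelings fit in the band is $(1+\frac2\pi D^2+O(D^{5/2}))\,d$.
- **Margin variance (Theorem 3).** Suppose that only margin mean 1 and variance at most $\varepsilon\le1/2$ are required. For $m\ge\max\{2d,8/\varepsilon\}$, the count is $2^{d+\Theta(m\varepsilon\ln(1/\varepsilon))}$.

The main result is the upper bound in Theorem 1. The difficulty is that $m$ may be arbitrarily large, and many almost predictable labels can together carry much information. We control them by a packing argument with a smooth weight. Smoothness makes a shift of size $D$ cost only $D^2$, and a refinement identity keeps the exact base 2. The resulting constant is very large, so the bound improves on packing only for small $D$.

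Section 2 collects the tools and Section 3 defines the capacities. Section 4 constructs the examples, and Section 5 proves the upper bounds and the three theorems. Earlier work is discussed in Section 6, and Section 7 concludes.

## 2. Preliminaries

Let $x_1,\dots,x_m\in\mathbb R^d$ be instances, after any feature mapping has been applied, and let $y\in\{\pm1\}^m$ be their labels. Eliminating the slack variables, ODM minimizes

$$\frac12\|w\|^2+\frac1m\sum_{i=1}^m\Big[C_1(1-D-y_iw^\top x_i)_+^2+C_2(y_iw^\top x_i-1-D)_+^2\Big],\tag{1}$$

where $C_1,C_2>0$ and $0\le D<1$.

Throughout, $\log$ and the entropy $H$ are in base 2. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $H_2$ for the binary entropy function on $[0,1/2]$.

For a random sign $Y$ and side information $F$, put $h=H(Y\mid F)$ and $v=\mathbb E\operatorname{Var}(Y\mid F)$. Then

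$$1-v\le\tfrac32(1-h),\qquad h\le\sqrt v,\qquad h\le v\ln(2e/v).\tag{2}$$

Without side information we have $v=4p(1-p)$, where $p\le v/2$ is the smaller of the two probabilities. The three bounds then follow from Pinsker's inequality, from $H_2(p)\le2\sqrt{p(1-p)}$, and from $H_2(p)\le p\log(e/p)$. Jensen's inequality gives the conditional versions.

Besides textbook probability inequalities, we use two published results.

**Prékopa's theorem** (Prékopa, 1973). Every marginal of a log-concave function is log-concave.

**Mrs. Gerber's lemma** (Wyner and Ziv, 1973). Write $a*p=a(1-p)+p(1-a)$. For each $a\in[0,1/2]$, the function $t\mapsto H_2(a*H_2^{-1}(t))$ is convex on $[0,1]$.

Let $(Y^l,F^l)$, $1\le l\le R$, be independent copies of $(Y,F)$, and let $H(Y\mid F)=H_2(p)$. Applying this convexity and Jensen's inequality to one copy at a time gives

$$H\Big(\prod_{l=1}^RY^l\,\Big|\,F^1,\dots,F^R\Big)\ge H_2\Big(\frac{1-(1-2p)^R}{2}\Big).\tag{3}$$

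## 3. Formulation

Call a labeling $y$ *$D$-feasible* if some $w$ makes the loss in (1) vanish, that is,

$$|w^\top x_i-y_i|\le D,\qquad i=1,\dots,m.$$

We study three quantities.

- $N(d,D)$ is the largest number of $D$-feasible labelings, over all $m$ and all instances in $\mathbb R^d$.
- $m^*(d,D)$ is the largest $m$ for which some $m$ instances in $\mathbb R^d$ make at least half of all labelings $D$-feasible.
- $M(d,m,\varepsilon)$ is the largest number of labelings of $m$ instances in $\mathbb R^d$ for which some $w$ has margin mean 1 and margin variance at most $\varepsilon$.

The vectors $(w^\top x_i)_{i\le m}$ form a subspace $V\subseteq\mathbb R^m$ of dimension at most $d$, and every such subspace arises in this way. A labeling is $D$-feasible exactly when its $\ell_\infty$ distance from $V$ is at most $D$.

When bounding $N(d,D)$ from above, we may assume that the instances span $\mathbb R^d$, since our bounds increase with $d$. Then

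$$K=\{w:\ |w^\top x_i|\le1\text{ for all }i\}$$

is a symmetric convex body. Let $A$ be the set of $D$-feasible labelings. We may assume that $A$ is nonempty, so no $x_i$ is zero. For each $y\in A$, fix a witness $w_y$. It lies in $(1+D)K$.

**Lemma 1 (packing).** $N(d,D)\le(2/(1-D))^d$.

*Proof.* If $y_i\ne y'_i$, then $|(w_y-w_{y'})^\top x_i|\ge2(1-D)$. So the bodies $w_y+(1-D)K$ have disjoint interiors. They all lie in $2K$, and we compare volumes. ∎

## 4. Construction

We first give explicit instances, and then random ones with better constants.

### 4.1 Explicit Instances

**Lemma 2.** For $0<D<1$,

$$N(d,D)\ge2^d(3/2)^{\lfloor D^2d/4\rfloor}\qquad\text{and}\qquad N(d,D)\ge(1-D)^{-(d-1)}.$$

*Proof.* Let $n=\lceil4/D^2\rceil$ and $V=\{z\in\mathbb R^n:\sum_iz_i=0\}$, which has dimension $n-1\le4/D^2$. Subtracting the average shows that $y$ is $D$-feasible whenever $|\sum_iy_i|\le Dn$. By Chebyshev's inequality, at least $\frac34\,2^n=\frac32\,2^{n-1}$ labelings have this property.

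Placing sets of instances in orthogonal subspaces multiplies their counts. Take $\lfloor D^2d/4\rfloor$ copies of this set, and one instance in each remaining dimension. This proves the first bound.

For the second, let $q=\lceil1/(1-D)\rceil$. Use the instances $e_i-(j+\frac12)e_d$ for $1\le i<d$ and $1\le j<q$. The weights

$$w=2(1-D)(k_1,\dots,k_{d-1},1),\qquad k_i\in\{1,\dots,q\},$$

give $q^{d-1}$ distinct labelings. All their margins lie between $1-D$ and $(1-D)(2q-3)\le1+D$. ∎

### 4.2 Random Instances

**Lemma 3.** Fix $0<D<1$ and $0<\lambda\le2$, and put

$$\theta=\frac2\pi\cdot\frac{D^2}{(\lambda+8D)^2},\qquad k=\lfloor\theta d\rfloor,\qquad m=d+k.$$

As $d\to\infty$, there are $m$ instances in $\mathbb R^d$ for which the fraction of $D$-feasible labelings is at least $(1-o(1))\Pr[\chi_k^2\le\lambda^2k]$.

*Proof.* Let $G$ be a $k\times m$ standard Gaussian matrix, and take $V=\ker G$. Fix $y$ and write

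$$G=G'+gy^\top/\sqrt m,\qquad g=Gy/\sqrt m.$$

Then $g$ is a standard Gaussian vector independent of $G'$. For a unit vector $u\in\mathbb R^k$, the norms $\|G^\top u\|_1$ and $\|G'^\top u\|_1$ differ by at most $\sqrt m\|g\|$.

Symmetrization and contraction give

$$\mathbb E\sup_{\|u\|=1}\Big|\|G^\top u\|_1-m\sqrt{2/\pi}\Big|\le4\sqrt{mk}.$$

The same expectation for $G'$ is therefore at most $5\sqrt{mk}$. The supremum for $G'$ is a $\sqrt m$-Lipschitz function of $G$. By Gaussian concentration, it is at most $6\sqrt{mk}$ with probability at least $1-e^{-k/2}$.

Suppose that this event occurs, together with the independent event $\|g\|\le\lambda\sqrt k$. Since $k/m\le\theta$, every unit vector $u$ satisfies

$$u^\top Gy\le\lambda\sqrt{mk}\le D\big(m\sqrt{2/\pi}-8\sqrt{mk}\big)\le D\|G^\top u\|_1.$$

The last expression is the support function of $G[-D,D]^m$. Hence $Gy=Ge$ for some $e\in[-D,D]^m$, and $y-e\in V$. Averaging over $y$ and choosing the best $G$ completes the proof. ∎

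Take $\lambda=1/2$. Cramér's theorem gives $\Pr[\chi_k^2\le k/4]=2^{-k}e^{3k/8+o(k)}$, so

$$N(d,D)\ge2^d\exp\Big(\frac{3D^2d}{\pi(1+16D)^2}-o(d)\Big).\tag{4}$$

## 5. Analysis

To bound $N(d,D)$, we draw a feasible labeling at random and reveal labels for as long as some label is hard to predict. Section 5.1 bounds the information in the revealed labels. Section 5.2 bounds the number of sums of labelings whose revealed labels are prescribed. Section 5.3 deduces from this that the other labels carry little information. The last two subsections treat random labels and the margin variance.

### 5.1 Unpredictable Labels

For $\beta>0$, define

$$\psi(t)=\frac{\ln(1+\beta t)}{\ln(1+\beta)},\qquad \ell=\frac{\beta}{\ln(1+\beta)}.$$

The function $\psi$ is increasing and $\ell$-Lipschitz on $[0,\infty)$.

**Lemma 4.** Let $Y_1,\dots,Y_n$ be random signs and $W$ a random vector in $\mathbb R^d$, on a common finite probability space. Put

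$$h_j=H(Y_j\mid Y_{<j}),\qquad v_j=\mathbb E\operatorname{Var}(Y_j\mid Y_{<j}),\qquad \varepsilon_j=\mathbb E(W^\top x_j-Y_j)^2,$$

and $\tilde v_j=\max\{v_j/2,\,2v_j-1\}$. Then

$$\sum_{j=1}^n\psi(\tilde v_j)\le d+4\ell\sum_{j=1}^n\varepsilon_j.\tag{5}$$

Moreover, if $h_j\ge\eta>0$ and $\ln(1+\beta)\ge12/\eta^2$, then

$$\psi(\tilde v_j)\ge(1+h_j)/2.\tag{6}$$

*Proof.* Let $\mathcal V=\{W^\top x:x\in\mathbb R^d\}$, a subspace of $L^2$ of dimension at most $d$. Let $Q_j$ be the orthogonal projection $a\mapsto a-\mathbb E[a\mid Y_{\le j}]$. Define a self-adjoint operator $T_j$ on $\mathcal V$ by

$$\langle a,T_ja\rangle=\|a\|^2+\beta\|Q_ja\|^2.$$

Then $(1+\beta)I\succeq T_0\succeq\dots\succeq T_n\succeq I$.

Fix $j$, and let $a$ be the projection of $Y_j$ onto $\mathcal V$. Thus $\|Y_j-a\|^2\le\varepsilon_j$ and $1-\varepsilon_j\le\|a\|^2\le1$. All generalized eigenvalues of $(T_{j-1},T_j)$ are at least 1, so their product is at least every Rayleigh quotient. Using $\|a\|\le1$ and $\|Q_{j-1}a\|\ge\|Q_ja\|$, we obtain

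$$\frac{\det T_{j-1}}{\det T_j}\ge\frac{1+\beta\|Q_{j-1}a\|^2}{1+\beta\|Q_ja\|^2}.$$

This also holds when $a=0$.

Since $Q_jY_j=0$, we have $\|Q_ja\|^2\le\varepsilon_j$. Since $\|Q_{j-1}Y_j\|^2=v_j$, we have $\|Q_{j-1}a\|^2\ge v_j/2-\varepsilon_j$, and also

$$\|Q_{j-1}a\|^2=\|a\|^2-\|(I-Q_{j-1})a\|^2\ge1-\varepsilon_j-2(1-v_j)-2\varepsilon_j.$$

So $\|Q_{j-1}a\|^2\ge\tilde v_j-3\varepsilon_j$, and

$$\frac{\ln\det T_{j-1}-\ln\det T_j}{\ln(1+\beta)}\ge\psi(\tilde v_j)-4\ell\varepsilon_j.$$

Summing over $j$ gives (5).

For (6), inequality (2) gives $\tilde v_j\ge\eta^2/2$ and $1-\tilde v_j\le3(1-h_j)$. Hence

$$\ln(1/\tilde v_j)\le(1-\tilde v_j)/\tilde v_j\le6(1-h_j)/\eta^2.$$

Now use $\psi(t)\ge1-\ln(1/t)/\ln(1+\beta)$, which holds for $0<t\le1$. ∎

### 5.2 Smooth Packing

Let $\rho$ be the density of the sum of three independent uniform variables on $[-1,1]$:

$$\rho(u)=\begin{cases}(3-u^2)/8,&|u|\le1,\\(3-|u|)^2/16,&1\le|u|\le3,\\0,&|u|\ge3.\end{cases}$$

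It is even, log-concave and continuously differentiable. A uniform variable on $[-1,1]$ plus an independent fair sign is uniform on $[-2,2]$. This gives the refinement identity

$$\frac18\sum_{b\in\{\pm1\}^3}\rho(u-b_1-b_2-b_3)=\frac12\,\rho(u/2).\tag{7}$$

Fix a set $J$ of $n$ indices. For $t>0$ and $s\in\mathbb R^J$, define

$$Z(t,s)=\int_{tK}\prod_{j\in J}\rho(w^\top x_j+s_j)\,dw,\qquad Z(t)=Z(t,0)>0.$$

The body $K$ involves all $m$ instances, while the weight involves only those in $J$.

**Lemma 5.** If $\|s\|_\infty\le\sigma\le1/6$, then $Z(t,s)\ge2^{-36\sigma^2n}Z(t)$.

*Proof.* Direct differentiation gives $-(\ln\rho)''(u)\le18/(3-|u|)^2$ almost everywhere on $(-3,3)$. Define

$$f(u)=\Big(1-\frac{36\sigma^2}{(3-|u|)^2}\Big)_+\quad\text{for }|u|<3,$$

and $f=0$ elsewhere. This function is even, log-concave and nonincreasing in $|u|$.

Where $f(u)>0$, we have $-(\ln\rho)''\le72/(3-|u|)^2$ on $[u-\sigma,u+\sigma]$. Taylor's formula and $e^{-z}\ge1-z$ then give

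$$\sqrt{\rho(u+s_j)\rho(u-s_j)}\ge\rho(u)f(u).$$

This is trivial where $f(u)=0$. By symmetry, $Z(t,s)=Z(t,-s)$. Averaging the two integrands and applying the arithmetic–geometric mean inequality yields

$$Z(t,s)\ge\int_{tK}\prod_{j\in J}\rho(w^\top x_j)f(w^\top x_j)\,dw.$$

We insert the factors $f(w^\top x_j)$ into the integral $Z(t)$ one at a time. Just before the $j$-th insertion, the marginal of the integrand in the variable $u=w^\top x_j$ has the form $\rho(u)g(u)$. By Prékopa's theorem, $g$ is log-concave. It is also even, so it is nonincreasing in $|u|$. Chebyshev's association inequality gives

$$\int fg\rho\ge\int f\rho\cdot\int g\rho.$$

Each insertion therefore multiplies the integral by at least $\int f\rho$. Finally, $\int\rho(u)(3-|u|)^{-2}du\le1/2$, so

$$\int f\rho\ge1-18\sigma^2\ge2^{-36\sigma^2}.\qquad∎$$

Let $B=\{y_J:y\in A\}$ be the set of restrictions of feasible labelings to $J$. For each $b\in B$, let $w_b$ be the witness of one feasible labeling extending $b$. Suppose that $|B|\ge2^{n-\delta}$, and set

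$$\Lambda=d-n+3\delta+324D^2n.\tag{8}$$

The next lemma says that $Z$ grows no faster than a volume in dimension $\Lambda$.

**Lemma 6.** If $D\le1/18$, then $\Lambda\ge0$, and $Z(4+2^q)\le2^{q\Lambda}Z(5)$ for every integer $q\ge0$.

*Proof.* For $b^1,b^2,b^3\in B$, the vector $z=w_{b^1}+w_{b^2}+w_{b^3}$ lies in $4K$. For $j\in J$, the number $z^\top x_j$ is within $3D$ of $b^1_j+b^2_j+b^3_j$. Restricting the following integral to $z+tK$ and applying Lemma 5 gives

$$\int_{(t+4)K}\prod_{j\in J}\rho(w^\top x_j-b^1_j-b^2_j-b^3_j)\,dw\ge2^{-324D^2n}Z(t).$$

Average the left side over all triples of vectors in $\{\pm1\}^J$. By (7), this average equals

$$2^{-n}\int_{(t+4)K}\prod_{j\in J}\rho(w^\top x_j/2)\,dw=2^{d-n}Z\Big(\frac{t+4}2\Big).$$

At least a fraction $2^{-3\delta}$ of the triples lie in $B^3$, and the other triples contribute nonnegative terms. Hence

$$Z(t)\le2^\Lambda Z\Big(\frac{t+4}{2}\Big).$$

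Taking $t=4$ shows that $\Lambda\ge0$. Taking $t=4+2^i$ for $i=1,\dots,q$ proves the second claim. ∎

**Lemma 7.** Let $R$ be a power of two, let $D\le1/(120R)$, and fix $b^1,\dots,b^R\in B$. Then the set

$$\mathcal S=\{y^1+\dots+y^R:\ y^l\in A,\ y^l_J=b^l\text{ for all }l\}$$

satisfies

$$\log|\mathcal S|\le\Lambda\log(32R)+14400R^2D^2n.$$

*Proof.* For each $S\in\mathcal S$, fix one representation $S=\sum_ly^l$ and put

$$z_S=10\sum_{l=1}^R(w_{y^l}-w_{b^l}).$$

Then $z_S\in30RK$, and $|z_S^\top x_j|\le20RD\le1/6$ for $j\in J$.

Two distinct sums $S,S'$ differ by at least 2 in some coordinate $i$. In that coordinate,

$$|(z_S-z_{S'})^\top x_i|\ge10(2-2RD)>10.$$

So the bodies $z_S+5K$ are disjoint. They all lie in $(32R+4)K$.

Integrate the weight $\prod_{j\in J}\rho(w^\top x_j)$ over these bodies. Lemmas 5 and 6 give

$$|\mathcal S|\,2^{-36(20RD)^2n}Z(5)\le Z(32R+4)\le(32R)^\Lambda Z(5).\qquad∎$$

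### 5.3 Labelings in the Band

**Theorem 1.** For all $d\ge1$ and $0\le D<1$,

$$\log N(d,D)\le d+Cd\ln\frac1{1-D^2}.$$

If $D>0$ and $d\ge4/D^2$, then also

$$\log N(d,D)\ge d+cd\ln\frac1{1-D^2}.$$

*Proof.* The lower bound follows from the first part of Lemma 2 when $D\le15/16$. When $D>15/16$, put $L=\log\frac1{1-D}\ge4$. Since $d\ge5$, the second part gives $\log N(d,D)-d\ge(d-1)L-d\ge dL/2$, which suffices.

For the upper bound, let $R=256$. If $D>1/(120R)$, then $\log\frac1{1-D}\le C\ln\frac1{1-D^2}$ and Lemma 1 applies. So assume $D\le1/(120R)$.

As $p\to0$, the ratio of the right side of (3) to $H_2(p)$ tends to $R$. Fix an absolute constant $\eta\in(0,1)$ such that this ratio is at least $R/2$ whenever $0<H_2(p)\le\eta$.

Let $Y$ be uniform on $A$, and let $W=w_Y$. Starting from $J=\emptyset$, add an index $j$ to $J$ for as long as some index satisfies $H(Y_j\mid Y_J)\ge\eta$. For the final set $J$, put

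$$n=|J|,\qquad\delta=n-H(Y_J)\ge0.$$

Then $|B|\ge2^{n-\delta}$. By Lemma 1, $n\le H(Y)/\eta\le2d/\eta$.

1) *The labels in $J$.* Apply Lemma 4 in the order of selection, with $\ln(1+\beta)=12/\eta^2$. Here $\varepsilon_j\le D^2$, $h_j\ge\eta$ and $\sum_jh_j=n-\delta$. Thus (5) and (6) give

$$n-d\le\delta/2+CD^2n.\tag{9}$$

2) *The labels outside $J$.* Let $Y^1,\dots,Y^R$ be independent copies of $Y$, and let $\Pi$ be their coordinatewise product. For $i\notin J$, the stopping rule gives $H(Y_i\mid Y_J,Y_{<i})<\eta$. The chain rule, further conditioning, and (3) yield

$$\begin{aligned}H(\Pi\mid Y^1_J,\dots,Y^R_J)&\ge\sum_{i\notin J}H\big(\Pi_i\mid (Y^l_J,Y^l_{<i})_{l\le R}\big)\\&\ge\frac R2\sum_{i\notin J}H(Y_i\mid Y_J,Y_{<i})=\frac R2H(Y\mid Y_J).\end{aligned}$$

The sum $Y^1+\dots+Y^R$ determines $\Pi$, so Lemma 7 bounds the left side. Since $2\log(32R)/R\le1/8$ and $\Lambda\ge0$, we obtain

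$$H(Y\mid Y_J)\le\Lambda/8+CD^2n.\tag{10}$$

Combining (8), (10) and then (9),

$$\begin{aligned}\log|A|&=n-\delta+H(Y\mid Y_J)\\&\le d+\tfrac78(n-d)-\tfrac58\delta+CD^2n\\&\le d-\tfrac3{16}\delta+CD^2n.\end{aligned}$$

As $\delta\ge0$ and $n\le2d/\eta$, this is at most $d+CD^2d$. Finally, $D^2\le\ln\frac1{1-D^2}$. ∎

Theorem 1 has a direct consequence for learning. Suppose that instances are drawn from a finite pool whose true labeling is $D$-feasible, with $D\le1/2$. By the union bound, with probability at least $1-\alpha$ over $t$ independent examples, every consistent $D$-feasible labeling of the pool has error at most

$$\frac{(\ln2+CD^2)\,d+\ln(1/\alpha)}{t}.$$

The size of the pool does not enter. The band must hold on the whole pool, and not only on the labeled examples.

### 5.4 Random Labels

**Theorem 2.** There is an absolute constant $D_0>0$ such that, for $0<D\le D_0$ and all $d\ge d_0(D)$,

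$$\Big|\frac{m^*(d,D)}d-1-\frac2\pi D^2\Big|\le CD^{5/2}.$$

*Proof.* For the lower bound, apply Lemma 3 with $\lambda=1+D$. The feasible fraction tends to 1, and $\theta=\frac2\pi D^2-O(D^3)$.

For the upper bound, let $\zeta=C_0\sqrt D$. Here $C_0$ is a large absolute constant, and $D_0$ is small enough that $\zeta\le1$. Suppose that

$$m-d\ge k:=\Big\lceil(1+\zeta)^2\frac2\pi D^2m\Big\rceil.$$

It suffices to show that the feasible fraction then tends to 0 as $d\to\infty$, uniformly over $m$ and the instances.

Let $P$ be the orthogonal projection onto a $k$-dimensional subspace of $V^\perp$. If $y$ is $D$-feasible, then

$$y^\top u\le D\|u\|_1\quad\text{for every }u\text{ in the range of }P.\tag{11}$$

Call an index $j$ *light* if $P_{jj}\le D$, and *heavy* otherwise. Let $k_1$ and $k_2$ be the sums of $P_{jj}$ over the light and the heavy indices. Then $k_1+k_2=k$, and

$$\bar k:=k_1+k_2/2\ge\max\{k/2,\sqrt{kk_1}\}.$$

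Draw $y$ uniformly. Put $y'_j=y_j$ for light $j$ and $y'_j=y_j|g_j|$ for heavy $j$, where the $g_j$ are independent standard Gaussians. We test (11) with $u=Py'$.

1) *The left side of (11).* Its diagonal terms, and its terms grouped by unordered pairs, are uncorrelated. Therefore

$$\mathbb E\,y^\top u=k_1+\sqrt{2/\pi}\,k_2\ge\bar k,\qquad\operatorname{Var}(y^\top u)\le2\sum_{i,j}P_{ij}^2=2k.$$

2) *The right side of (11).* The coordinate $u_i=\sum_jP_{ij}y'_j$ has variance $P_{ii}$. Its heavy part is Gaussian, and its light coefficients satisfy $|P_{ij}|\le\sqrt{DP_{ii}}$.

By the Berry–Esseen theorem in Wasserstein distance, a sum $\sum_ja_jy_j$ of fair signs is within $C\max_j|a_j|$ of the centered Gaussian of the same variance. Hence

$$\mathbb E|u_i|\le(1+C\sqrt D)\sqrt{2P_{ii}/\pi}.$$

Also $\sum_i\sqrt{P_{ii}}\le\sqrt{mk_1}+k_2/\sqrt D$. For sufficiently large $C_0$, it follows that

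$$D\,\mathbb E\|u\|_1\le(1+C\sqrt D)\Big(\frac{\sqrt{kk_1}}{1+\zeta}+\sqrt D\,k\Big)\le(1-\sqrt D)\,\bar k.$$

The function $y'\mapsto\|Py'\|_1$ is convex and $\sqrt m$-Lipschitz. The convex Poincaré inequality for independent signs and Gaussians gives $\operatorname{Var}(D\|u\|_1)\le CD^2m\le Ck$.

Thus $y^\top u-D\|u\|_1$ has mean at least $\sqrt D\,k/2$ and variance $O(k)$. By Chebyshev's inequality, (11) holds with probability $O(1/(Dk))$, which tends to 0. ∎

### 5.5 Margin Variance

**Theorem 3.** For all $d,m\ge1$ and $0<\varepsilon\le1/2$,

$$\log M(d,m,\varepsilon)\le d+Cm\varepsilon\ln(1/\varepsilon).$$

If $m\ge\max\{2d,8/\varepsilon\}$, then also $\log M(d,m,\varepsilon)\ge d+cm\varepsilon\ln(1/\varepsilon)$.

*Proof.* For the lower bound, take $x_i=e_i$ for $i\le d$ and $x_i=e_d$ for $i>d$. Choose $y_1,\dots,y_d$ freely, and let exactly $r=\lfloor\varepsilon m/8\rfloor$ of the other labels differ from $y_d$.

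With $\mu=1-2r/m$, the weight $w=(y_1,\dots,y_d)/\mu$ has margin mean 1 and margin variance $\mu^{-2}-1\le\varepsilon$. The number of these labelings is

$$2^d\binom{m-d}r\ge2^d(4/\varepsilon)^{\varepsilon m/16}.$$

For the upper bound, let $Y$ be uniform on the labelings being counted, and let $W$ be a witness for $Y$. Apply Lemma 4 to all $m$ labels, so that $\sum_j\varepsilon_j\le\varepsilon m$. Take the least $\beta$ with $\ln(1+\beta)\ge768$ and $\ell\ge4\ln(2e/\varepsilon)$. Then $\ell\le C\ln(1/\varepsilon)$. We claim that

$$h_j\le\psi(\tilde v_j)+\varepsilon\ln(2e/\varepsilon).\tag{12}$$

This is trivial when $h_j=0$. Otherwise, one of four cases applies.

1) $h_j\ge1/8$. Then (6) gives $\psi(\tilde v_j)\ge h_j$.

2) $v_j\le\varepsilon$. Then (2) gives $h_j\le\varepsilon\ln(2e/\varepsilon)$.

3) $\varepsilon<v_j\le2/\beta$. Then $\psi(v_j/2)\ge\ell v_j/4\ge v_j\ln(2e/v_j)\ge h_j$.

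4) $v_j>2/\beta$ and $h_j<1/8$. Put $z=\ln(1+\beta v_j/2)\ge\ln2$. Since $\ln(1+\beta)\le z+\ln(2/v_j)$ and $v_j\ge h_j^2$,

$$\psi(v_j/2)\ge\frac1{\log(4/v_j)}\ge\frac1{2\log(2/h_j)}\ge h_j.$$

Summing (12) and using (5) gives $H(Y)\le d+4\ell\varepsilon m+\varepsilon m\ln(2e/\varepsilon)$. ∎

## 6. Related Work

Zhang and Zhou (2016) analyzed ODM through leave-one-out estimates. Shivaswamy and Jebara (2010) had earlier bounded the spread of the outputs in their relative margin machine. Qian et al. (2022) gave a risk bound involving the margin mean and semi-variance, and Larsen and Schalburg (2025) gave tight bounds for a one-sided margin. These results depend on norms. They do not give the number of labelings in a fixed dimension.

Odlyzko (1988) used the fact that a $d$-dimensional subspace contains at most $2^d$ sign vectors. Theorems 1 and 3 extend this fact to $\ell_\infty$ and $\ell_2$ neighborhoods of the subspace, keeping the base 2.

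In matrix language, $N(d,D)$ is the largest number of distinct rows in a sign matrix of $D$-approximate rank at most $d$. Alon et al. (2013) connected approximate rank with covering numbers. Gál and Syed (2021) showed that approximate rank $d$ permits deterministic communication $O(d)$. Lemma 1 is a bound of this type, and we claim no novelty for it. Its proof goes back to Danzer and Grünbaum (1962) and Petty (1971). Theorem 1 replaces its excess of order $Dd$ by the optimal order $D^2d$. Alon (2009) found a nearly quadratic dependence on the error for perturbed identity matrices, by a polynomial method that uses their particular pattern.

Cover (1965) and Gardner (1988) founded the study of storage capacity. For Gaussian instances, the threshold in Theorem 2 can be derived from conic phase transitions (Amelunxen et al., 2014), so its lower bound is not new in substance. The new part is that no choice of instances has a larger second-order constant.

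Several devices in the proofs are borrowed. The log-determinant potential is familiar from online regression (Azoury and Warmuth, 2001). The symmetry step of Lemma 5 follows the Pajor–Talagrand proof of the dual Sudakov inequality (see Ledoux and Talagrand, 1991). Identity (7) is the two-scale relation of the quadratic B-spline.

## 7. Conclusions

In $\mathbb R^d$, confining all margins to the band of ODM leaves a worst-case capacity of $d+\Theta(D^2d)$ bits when $D\le1/2$ and $d\ge4/D^2$. This does not grow with the number of instances. A bound on the margin variance alone leaves an excess proportional to that number.

The constant in Theorem 1 remains open. We conjecture that the value $3/\pi$ in (4) is optimal as $D\to0$. It would also be interesting to know whether the second-order upper bound extends to sets with almost equal pairwise distances in an arbitrary normed space.
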